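\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{argmin}

\title{How Much Faster than DCA Can the Variable Metric and\\ Nesterov Extrapolated Proximal DCA Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm SPDCAe of You and Niu replaces the convex subproblem of the difference-of-convex algorithm (DCA) by one scaled proximal gradient step from an extrapolated point. For a quadratic loss, scaling by the Hessian cancels the extrapolation and gives back DCA. We ask how far any other choice of metrics, step-sizes and extrapolation parameters can outrun DCA. Let $\tau_1\ge\dots\ge\tau_n$ be the relaxation times of DCA on a quadratic program and $\bar\tau$ their mean. If the metrics grow by a total factor $c$, halving the error can require $\Omega(\tau_1/\sqrt c)$ iterations. This follows from a speed limit, with optimal constant, for general nonsmooth programs. For convergent parameters, we find the best local linear rate exactly for each limiting extrapolation parameter. Overall it is $(\bar\tau-1)/(\bar\tau+1)$, so one iteration is worth at most $2n$ iterations of DCA, and this factor is sharp. For unrestricted metrics, the optimal number of iterations is $\Theta(\tau_n\log(1+\tau_1/\tau_n))$.
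\end{abstract}

\section{Introduction}

Many nonconvex models in sparse learning and imaging are difference-of-convex (DC) programs, and their standard solver is DCA; see the survey \cite{DCA30}. We study the composite DC program
\begin{equation}\label{P}\tag{$P$}
\min\{F(x):=f(x)+g(x)-h(x):x\in\R^n\}
\end{equation}
under the hypotheses of You and Niu \cite{YN}.

\begin{assumption}\label{ass}
The functions $f,g$ are proper and convex, $g$ is closed, and $h$ is finite and convex. The gradient of $f$ is Lipschitz on a closed convex set $Y$ with $\dom g\subseteq Y\subseteq\operatorname{int}\dom f$, and $F$ is bounded from below.
\end{assumption}

By DCA we always mean the method for the decomposition $(f+g)-h$, which linearizes $h$ and solves the resulting convex problem exactly. The proximal DCA \cite{GTT} takes one proximal gradient step on that problem instead. The method pDCAe \cite{WCP} takes this step from an extrapolated point, but still linearizes $h$ at the current iterate. SPDCAe \cite{YN} adds a backtracking line search and variable metrics in the manner of \cite{BPR}. It has the rate $\mathcal O(1/k^2)$ when $h\equiv0$ and the extrapolation is not damped.

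You and Niu observe that pDCAe coincides with DCA on a denoising model, whereas ADCA \cite{ADCA}, which can linearize $h$ at the extrapolated point, keeps its momentum. The reason is that the quadratic model of $f$ is exact there. Yet the purpose of scaling and backtracking is to make this model as exact as possible. So the ingredients of SPDCAe work against each other, and one is led to ask:
\begin{center}
\emph{With the best choice of all its parameters, how much faster than DCA can SPDCAe be?}
\end{center}

We know of no earlier treatment of this question. The analyses of pDCAe in \cite{WCP,LPT} give upper bounds in terms of a Kurdyka--\L ojasiewicz exponent, which do not compare the two methods. The works \cite{AKZ,GT,Niu} concern DCA itself. For $h\equiv0$, local rates of inertial proximal gradient methods are computed in \cite{LFP}, but then DCA ends in one step. Without extrapolation, it is classical that one Newton step on the surrogate has the local rate of the exact method \cite{Lange}.

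Let $q_1\ge\dots\ge q_n$ be the eigenvalues of the DCA map of a strongly convex quadratic DC program. We call $\tau_i=1/(1-q_i)$ the \emph{relaxation times}, since DCA needs about $\tau_i$ steps to damp the $i$th mode. Depending on how the metrics may vary, the answer is governed by the largest, the mean, or the smallest of them.
\begin{enumerate}
\item \emph{Metrics of bounded growth} (Theorem \ref{thm:speed}). If the metrics grow by a total factor $c$, the mean step length is at most $\chi(c)=(1+\sqrt c)^2/(4\sqrt c)$ times a quantity that depends only on the program and the starting point. This holds for nonsmooth programs and all the parameter rules of \cite{YN}, and $\chi(c)$ is optimal. On quadratics, halving the error takes at least $(\tau_1-1)/(4\chi(c))$ iterations in the worst case.
\item \emph{Convergent parameters} (Theorem \ref{thm:rate}). For each extrapolation parameter we find the best local rate over all metrics that majorize the Hessian of $f$. The overall optimum is $(\bar\tau-1)/(\bar\tau+1)$, where $\bar\tau$ is the mean of the $\tau_i$. The gain over DCA can approach a factor $2n$, but it is at most $2$ if the metric commutes with the Hessians.
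\item \emph{Unrestricted metrics} (Theorem \ref{thm:free}). The optimal number of iterations has the order $\tau_n\log(1+\tau_1/\tau_n)$.
\end{enumerate}
Sect.~\ref{sec:2} collects two facts on matrices and Sect.~\ref{sec:3} describes the algorithms. The theorems are proved in Sect.~\ref{sec:4} and illustrated in Sect.~\ref{sec:5}.

\section{Notations and preliminaries}\label{sec:2}

For symmetric matrices, $\succeq$ and $\succ$ denote the semidefinite and definite orders. For $S\succeq0$ we use the seminorm $\|x\|_S=\langle x,Sx\rangle^{1/2}$. For $M\succ0$, $\Pi_Y^M$ is the projection onto $Y$ in the norm $\|\cdot\|_M$, in which it is nonexpansive. The relative interior is denoted by $\ri$.

Let $P(z)$ be an $n\times n$ quadratic matrix polynomial whose leading coefficient and value $P(1)$ are invertible. Its \emph{roots} are the zeros $z_1,\dots,z_{2n}$ of $\det P$. Factoring $\det P$ and taking its logarithmic derivative give
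\begin{equation}\label{roots}
\prod_{i=1}^{2n}\frac{z-z_i}{1-z_i}=\frac{\det P(z)}{\det P(1)},\qquad
\sum_{i=1}^{2n}\frac1{1-z_i}=\tr\big(P(1)^{-1}P'(1)\big).
\end{equation}

The next lemma is classical. Part (a) is the mechanism behind the optimal drifts of \cite{LNP}, and part (b) is a case of Horn's theorem \cite{Horn}.

\begin{lemma}\label{lem:mat}
Let $C$ be a symmetric matrix of order $n$.
\begin{enumerate}
\item[(a)] There is a real matrix $R$ with $R+R^T=2C$ whose only eigenvalue is $(\tr C)/n$.
\item[(b)] If $C\succ0$, there is a real matrix $V$ with $V^TV=C$ whose only eigenvalue is $(\det C)^{1/(2n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear. Let $\mu$ be the arithmetic mean of the eigenvalues of $C$ in (a), and their geometric mean in (b). As $\mu$ lies between the extreme eigenvalues, some unit vector $u$ has $\langle u,Cu\rangle=\mu$. In an orthonormal basis starting with $u$, write
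\[
C=\begin{pmatrix}\mu&b^T\\ b&C'\end{pmatrix},\qquad
R=\begin{pmatrix}\mu&2b^T\\0&R'\end{pmatrix},\qquad
V=\begin{pmatrix}\sqrt\mu&b^T/\sqrt\mu\\0&V'\end{pmatrix}.
\]
In (a), obtain $R'$ from $C'$, which has trace $(n-1)\mu$. In (b), obtain $V'$ from $C'-bb^T/\mu\succ0$, which has determinant $\mu^{n-1}$.
\end{proof}

\section{Problem formulation and the algorithms}\label{sec:3}

Given $h^{k-1}\in\partial h(x^{k-1})$, DCA takes for $x^k$ a minimizer of $f+g-\langle h^{k-1},\cdot\rangle$. SPDCAe uses an extrapolation parameter $\beta_k$, a scaling matrix $D_k$ and a step-size $1/L_k$. Only the product $M_k=L_kD_k$ of the last two matters, and we call it the \emph{metric}. With $\Delta^k=x^k-x^{k-1}$ and $x^{-1}=x^0\in\dom g$, the iteration is
\begin{align}
y^k&=\Pi_Y^{M_k}(x^{k-1}+\beta_k\Delta^{k-1}),\label{extra}\\
x^k&=\argmin_x\Big\{g(x)+\langle\nabla f(y^k)-h^{k-1},x\rangle+\tfrac12\|x-y^k\|_{M_k}^2\Big\},\label{prox}
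\end{align}
and the line search enforces
\begin{equation}\label{test}
f(x^k)\le f(y^k)+\langle\nabla f(y^k),x^k-y^k\rangle+\tfrac12\|x^k-y^k\|^2_{M_k}.
\end{equation}
A \emph{run} is any sequence satisfying \eqref{extra}--\eqref{test} with $\beta_k\ge0$ and $M_k\succ0$, however these were chosen. The optimality condition of \eqref{prox} is
\begin{equation}\label{opt}
w^k:=h^{k-1}-\nabla f(y^k)-M_k(x^k-y^k)\in\partial g(x^k).
\end{equation}
We define the \emph{growth} of a run by $c_0=c_1=1$ and
\[
c_k=c_{k-1}\max\big\{1,\ \beta_k^2\,\lambda_{\max}(M_{k-1}^{-1}M_k)\big\},\qquad k\ge2 .
\]

\begin{remark}\label{rem:rules}
For pDCAe we have $c_k=1$. In \cite{YN} it is assumed that $\mu I\preceq D_{k+1}\preceq(1+\eta_k)D_k$, with $\mu>0$, $\eta_k\ge0$ and $c=\prod_k(1+\eta_k)<\infty$.
\begin{enumerate}
\item The non-monotone rules of \cite{YN} have $\beta_k\le\theta_{k-1}/\theta_k$ with $\theta_k^2-\theta_k=\theta_{k-1}^2L_k/L_{k-1}$, or $\beta_k=0$ at a restart. Hence $\beta_k^2L_k\le L_{k-1}$ and $c_k\le c$. These rules can produce $\beta_k>1$.
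\item The monotone rules have $\beta_k\le1$ and $L_k$ nondecreasing and bounded, so $c_k\le cL_k/L_1$. Here $M_k$ converges, because $D_k$ does \cite[Lemma 2.3]{CV}. In the contract method $\beta_k$ converges as well, to the contractive factor $\delta$.
\end{enumerate}
\end{remark}

The comparison with DCA is most explicit for the quadratic program
\begin{equation}\label{Q}\tag{$Q$}
f=\tfrac12\|\cdot\|_A^2,\qquad g=0,\qquad h=\tfrac12\|\cdot\|_B^2,\qquad Y=\R^n,\qquad A\succ B\succeq0,
\end{equation}
whose solution is $0$. Here DCA is $x^k=A^{-1}Bx^{k-1}$. Let $1>q_1\ge\dots\ge q_n\ge0$ be the eigenvalues of $A^{-1}B$, and put
\[
\tau_i=\frac1{1-q_i},\qquad \bar\tau=\frac1n\sum_{i=1}^n\tau_i .
\]
A \emph{slow direction} is an eigenvector of $A^{-1}B$ for $q_1$. Relations \eqref{prox} and \eqref{test} become
\begin{equation}\label{quad}
M_k(x^k-y^k)=Bx^{k-1}-Ay^k,\qquad \|x^k-y^k\|_A\le\|x^k-y^k\|_{M_k}.
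\end{equation}
Thus a metric passes the test in all directions exactly when $M_k\succeq A$, and $M_k=A$ gives DCA for every $\beta_k$. A linear change of variables transforms $A,B,M_k$ by a common congruence and preserves the $q_i$.

For constant parameters $(M,\beta)$, the iteration reads
\begin{equation}\label{lin}
Mx^k=\big((1+\beta)(M-A)+B\big)x^{k-1}-\beta(M-A)x^{k-2}.
\end{equation}
Its characteristic polynomial is
\begin{equation}\label{pencil}
P(z)=(z-1)(z-\beta)(M-A)+z(zA-B).
\end{equation}
We call the largest modulus $\rho(M,\beta)$ of a root of $P$ the \emph{local rate}. The next lemma, a standard identification argument (cf.\ \cite{LFP}), shows that \eqref{lin} is also the linearization of SPDCAe on nonsmooth programs. In both test problems of \cite{YN}, $g$ is polyhedral and $h$ is smooth away from the origin.

\begin{lemma}\label{lem:lin}
Let $g$ be polyhedral, let $f,h$ be $C^2$ near $x^*$, and let $w^*:=\nabla h(x^*)-\nabla f(x^*)\in\ri\partial g(x^*)$. Put $T=(\partial g(x^*)-w^*)^\perp$. Consider a run with $x^k\to x^*$, $\beta_k\to\beta$ and $M_k\to M_\infty\succ0$. Let $A,B,M$ be the restrictions to $T$ of the quadratic forms $\nabla^2f(x^*),\nabla^2h(x^*),M_\infty$. Then for large $k$, the errors $e^k=x^k-x^*$ lie in $T$ and satisfy \eqref{lin} up to a term $o(\|e^{k-1}\|+\|e^{k-2}\|)$.
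\end{lemma}

\begin{proof}
Near $x^*$ we have $g(x)=g(x^*)+\sup\{\langle w,x-x^*\rangle:w\in\partial g(x^*)\}$. So for large $k$, the vector $w^k$ in \eqref{opt} maximizes $\langle\cdot,e^k\rangle$ over $\partial g(x^*)$. Since $w^k\to w^*$, eventually $w^k\in\ri\partial g(x^*)$. This linear function is then constant on $\partial g(x^*)$, which means $e^k\in T$. As $g$ is finite on $x^*+T$ near $x^*$, the extrapolated points eventually lie in $Y$ and the projection is inactive. Finally, $w^k-w^*$ is orthogonal to $T$. Projecting it onto $T$ and expanding the gradients at $x^*$ gives the claim.
\end{proof}

When $A\succ B$ on $T$, our results on $\rho$ therefore apply to this linearization, with $n=\dim T$.

\section{Convergence analysis}\label{sec:4}

Let $S_g,S_h\succeq0$ be such that $g-\frac12\|\cdot\|^2_{S_g}$ and $h-\frac12\|\cdot\|^2_{S_h}$ are convex, and put $S=\frac12(S_g+S_h)$. We start from the key inequality of \cite{YN}, retaining the curvature of $g$ and $h$.

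\begin{proposition}\label{prop:key}
Under Assumption \ref{ass}, every run satisfies
\[
F(x^k)+\tfrac12\|\Delta^k\|_{M_k}^2+\|\Delta^k\|_S^2\le F(x^{k-1})+\tfrac12\beta_k^2\|\Delta^{k-1}\|_{M_k}^2,\qquad k\ge1 .
\]
\end{proposition}

\begin{proof}
By \eqref{test}, \eqref{opt} and convexity,
\begin{align*}
f(x^k)-f(x^{k-1})&\le\langle\nabla f(y^k),\Delta^k\rangle+\tfrac12\|x^k-y^k\|^2_{M_k},\\
g(x^k)-g(x^{k-1})&\le\langle w^k,\Delta^k\rangle-\tfrac12\|\Delta^k\|^2_{S_g},\\
h(x^{k-1})-h(x^k)&\le-\langle h^{k-1},\Delta^k\rangle-\tfrac12\|\Delta^k\|^2_{S_h}.
\end{align*}
Adding these, we see that $F(x^k)-F(x^{k-1})+\|\Delta^k\|_S^2$ is at most
\[
\tfrac12\|x^k-y^k\|^2_{M_k}-\langle M_k(x^k-y^k),\Delta^k\rangle
=\tfrac12\|y^k-x^{k-1}\|^2_{M_k}-\tfrac12\|\Delta^k\|^2_{M_k}.
\]
Since $x^{k-1}\in Y$, we have $\|y^k-x^{k-1}\|_{M_k}\le\beta_k\|\Delta^{k-1}\|_{M_k}$.
\end{proof}

The term $\|\Delta^k\|_S^2$ is a friction that no parameter of the algorithm controls. It is a discrete form of Hessian-driven damping \cite{AABR}.

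\subsection{A speed limit for metrics of bounded growth}

Recall that $\chi(c)=(1+\sqrt c)^2/(4\sqrt c)$. This function increases on $[1,\infty)$, and $\chi(1)=1$.

\begin{theorem}\label{thm:speed}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(i)] Let $\nu\ge0$ satisfy $F(x)\ge F(x^0)-\nu\|x-x^0\|_S$ for all $x$. Then every run satisfies
\[
\sum_{j=1}^k\|\Delta^j\|_S\le\chi(c_k)\,\nu\,k,\qquad k\ge1 .
\]
\item[(ii)] On \eqref{Q} with $q_1>0$, every run starting from a slow direction satisfies
\[
\|x^k\|_A\ge\Big(1-\frac{2\chi(c_k)\,k}{\tau_1-1}\Big)\|x^0\|_A .
\]
\item[(iii)] The constant in (i) is optimal. Given $c>1$ and $\varepsilon>0$, there are an integer $k$, a program on $\R$ with $S=\nu=1$ and a run with $c_k\le c$ such that $|x^k-x^0|\ge(\chi(c)-\varepsilon)k$. On this program, $k$ steps of DCA cover the distance $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
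(i) Put $s_j=\|\Delta^j\|_S$, $E_0=0$ and
\[
E_j=F(x^j)-F(x^0)+\nu\sum_{i\le j}s_i+\tfrac12\|\Delta^j\|^2_{M_j},\qquad j\ge1.
\]
The hypothesis and the triangle inequality give $E_j\ge\frac12\|\Delta^j\|^2_{M_j}\ge0$. For $j\ge2$ we have $\beta_j^2M_j\preceq(c_j/c_{j-1})M_{j-1}$, and $\Delta^0=0$. So Proposition \ref{prop:key} yields
\[
E_j\le\frac{c_j}{c_{j-1}}E_{j-1}+\nu s_j-s_j^2,\qquad j\ge1 .
\]
Divide by $c_j$ and sum over $j\le k$. As $E_k\ge0$, we obtain
\[
\sum_j\frac{(s_j-\nu/2)^2}{c_j}\le\frac{\nu^2}4\sum_j\frac1{c_j}.
\]
Since $1\le c_j\le c_k$, we have $c_j+c_k/c_j\le1+c_k$. The Cauchy--Schwarz and AM--GM inequalities now give
\[
\sum_j\Big(s_j-\frac\nu2\Big)\le\frac\nu2\Big(\sum_jc_j\sum_j\frac1{c_j}\Big)^{1/2}
\le\frac\nu2\cdot\frac{k(1+c_k)}{2\sqrt{c_k}},
\]
which is the claim.

(ii) Take $S=B/2$. From $Bx^0=q_1Ax^0$ we get $\nabla F(x^0)=\frac2{\tau_1-1}Sx^0$. As $F$ is convex, (i) applies with $\nu=2\|x^0\|_S/(\tau_1-1)$. By the triangle inequality, the asserted bound holds in the seminorm $\|\cdot\|_B$. It remains to note that $\|x\|_B^2\le q_1\|x\|_A^2$, with equality at $x^0$.

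(iii) Let $f=0$, $Y=\R$, $h(x)=x^2/2$ and $x^0=0$. Let $g(x)=x^2/2-x$ on a compact interval, large enough to contain the iterates below in its interior, and $g=\infty$ elsewhere. Then $F(x)=-x$ on this interval, $S=\nu=1$, and DCA advances by $1$ per step. The test \eqref{test} always holds, and \eqref{opt} reads
\begin{equation}\label{oned}
\Delta^k-1+M_k(\Delta^k-\beta_k\Delta^{k-1})=0 .
\end{equation}
We construct a run that stores energy at the speed $a=\frac12(1+1/\sqrt c)$ and then spends it at the speed $b=a\sqrt c$. Note that $(a+b)/2=\chi(c)$ and
\[
\gamma:=\frac{\sqrt c-1}{\sqrt c+1}=\frac{1-a}a=\frac{b-1}b .
\]
Define increasing sequences by $m_1=p_1=1$ and
\[
m_j-2+1/m_j=m_{j-1},\qquad p_j=p_{j-1}+2+1/p_{j-1},\qquad j\ge2 .
\]
Both $m_j/j$ and $p_j/j$ tend to $2$. For large $N$, let $J$ be the largest index with $p_{J+1}\le m_N$. Then $J/N\to1$.

For $k\le N$, take $M_k=\gamma m_k$ and $\beta_k=1-1/m_k$. Then \eqref{oned} gives $\Delta^k=a$, and $\beta_k^2M_k=M_{k-1}$ for $2\le k\le N$. For $k=N+i$ with $1\le i\le J$, put $p=p_{J+1-i}$ and take
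\[
M_k=\gamma p,\qquad \beta_k=(1+1/p)\,b/\Delta^{k-1}.
\]
Then \eqref{oned} gives $\Delta^k=b$, and $\beta_k^2M_k=\gamma p_{J+2-i}(b/\Delta^{k-1})^2$. This is at most $cM_{k-1}$ for $i=1$ and equals $M_{k-1}$ for $i\ge2$. Hence $c_{N+J}\le c$, while $x^{N+J}/(N+J)\to(a+b)/2$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The run in (iii) obeys the inequalities of Remark \ref{rem:rules}(1), with $D_k=1$ for $k\le N$ and $D_k=c$ afterwards.
\item The rate $\mathcal O(1/k^2)$ of \cite{YN} does not extend uniformly from $h\equiv0$ to convex $F$. Indeed, take $n=1$, $A=1$ and $\tau_1=1+4\chi(c)k$ in (ii). Every run with $c_k\le c$ then has $F(x^k)-\min F\ge|x^0|^2/(8+32\chi(c)k)$.
\item If $h$ were linearized at $y^k$, the choice $M_k=A$ would give Nesterov's method on \eqref{Q}, whose time scale is $\sqrt{\tau_1}$ \cite{Nes}. By (ii), SPDCAe cannot match this unless its growth is $\Omega(\tau_1)$.
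\end{enumerate}
\end{remark}

\subsection{The optimal local rate}

For $q_1<\beta<1$, put
\[
\omega=\sqrt\beta\,\prod_{i=1}^n\Big(\frac{\beta-q_i}{1-q_i}\Big)^{1/(2n)}\in(0,\beta].
\]

\begin{theorem}\label{thm:rate}
Consider \eqref{Q}, and let $\beta\in[0,1]$.
\begin{enumerate}
\item[(i)] Let $M\succ0$. For all $x^0=x^{-1}$ outside a proper subspace, the solution of \eqref{lin} satisfies $\limsup_k\|x^k\|^{1/k}=\rho(M,\beta)$.
\item[(ii)] We have
\[
\min_{M\succeq A}\rho(M,\beta)=
\begin{cases}
q_1,&0\le\beta\le q_1,\\[1mm]
\dfrac{\beta-\omega}{1-\omega},&q_1<\beta<1,\\[3mm]
\dfrac{\bar\tau-1}{\bar\tau+1},&\beta=1 .
\end{cases}
\]
For $\beta>q_1$, the minimum over all $M\succ0$ has the same value.
\item[(iii)] Every $M\succeq A$ satisfies
\[
\rho(M,\beta)\ge\frac{\bar\tau-1}{\bar\tau+1}\ge q_1^{2n}.
\]
If moreover $A^{-1}M$ commutes with $A^{-1}B$, then $\rho(M,\beta)\ge q_1/(2-q_1)\ge q_1^2$.
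\end{enumerate}
\end{theorem}

\begin{proof}
After a change of variables we may assume $A-B=I$. Then $A$ has the eigenvalues $\tau_i$, the leading coefficient of $P$ is $M$, and
\begin{equation}\label{values}
\begin{aligned}
P(1)&=I,& P'(1)&=(1-\beta)(M-A)+A+I,\\
P(0)&=\beta(M-A),\qquad& P(\beta)&=\beta\big(I-(1-\beta)A\big).
\end{aligned}
\end{equation}
In particular, $P(1)$ and $P(\beta)$ do not depend on $M$.

(i) The companion matrix of \eqref{lin} has spectral radius $\rho=\rho(M,\beta)$, so the upper limit is at most $\rho$. Suppose $\rho>0$. Take a root $z$ of modulus $\rho$ and $0\ne v\in\mathbb C^n$ with $v^TP(z)=0$. By \eqref{lin}, the numbers
\[
\ell_k=v^T\big(zMx^k-\beta(M-A)x^{k-1}\big)
\]
satisfy $\ell_{k+1}=z\ell_k$. Since $P(z)=(z-1)(zM-\beta(M-A))+zI$, we have $(1-z)\ell_0=z\,v^Tx^0$. So the upper limit equals $\rho$ whenever $v^Tx^0\ne0$.

(ii) \emph{The case $\beta\le q_1$.} For a slow direction $v$ and $M\succeq A$,
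\[
\langle v,P(q_1)v\rangle=(q_1-1)(q_1-\beta)\langle v,(M-A)v\rangle\le0 .
\]
As $P(1)\succ0$, the smallest eigenvalue of $P(z)$ vanishes for some $z\in[q_1,1)$. Thus $\rho\ge q_1$, with equality for $M=A$.

\emph{Lower bound for $\beta>q_1$.} Let $M\succ0$ be arbitrary. If $\beta<1$, then \eqref{roots} and \eqref{values} give
\[
\prod_{i=1}^{2n}\frac{\beta-z_i}{1-z_i}=\det P(\beta)=\beta^n\prod_{i=1}^n\frac{\beta-q_i}{1-q_i}=\omega^{2n}.
\]
So some root satisfies $|\beta-z|\le\omega|1-z|\le\omega(1-\beta+|\beta-z|)$. For this root,
\[
|z|\ge\beta-\frac{\omega(1-\beta)}{1-\omega}=\frac{\beta-\omega}{1-\omega}.
\]
Next, for every $\beta\in[0,1]$, the second identity in \eqref{roots} gives
\begin{equation}\label{trace}
\sum_{i=1}^{2n}\frac1{1-z_i}=n(1+\bar\tau)+(1-\beta)\tr(M-A).
\end{equation}
If $\beta=1$, some root therefore has $|1-z|\le2/(1+\bar\tau)$, and so $|z|\ge(\bar\tau-1)/(\bar\tau+1)$.

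\emph{Attainment for $\beta>q_1$.} Let $\rho^*$ be the asserted minimum. We claim that some real matrix $R$, whose only eigenvalue is $1/(1-\rho^*)$, satisfies
\begin{equation}\label{ricc}
R+R^T=(1-\beta)R^TR+\beta A+I .
\end{equation}
For $\beta=1$, this is Lemma \ref{lem:mat}(a) with $C=(A+I)/2$. For $\beta<1$, put $V=I-(1-\beta)R$. Then \eqref{ricc} is equivalent to $V^TV=\beta(I-(1-\beta)A)$. The right-hand side is positive definite with determinant $\omega^{2n}$. By Lemma \ref{lem:mat}(b), there is a solution $V$ whose only eigenvalue is $\omega$. The only eigenvalue of $R$ is then $(1-\omega)/(1-\beta)=1/(1-\rho^*)$, as claimed.

Take $M=R^TR\succ0$ and put $\Lambda(z)=I-(1-z)R$. Then
\[
P(z)=\Lambda(z)^T\Lambda(z),
\]
because, by \eqref{values} and \eqref{ricc}, both sides have the same leading coefficient and the same value and derivative at $z=1$. Hence all roots of $P$ equal $\rho^*$. Finally, $\beta(M-A)=\Lambda(0)^T\Lambda(0)\succeq0$, so $M\succeq A$.

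(iii) For $M\succeq A$ the last term of \eqref{trace} is nonnegative, and the first inequality follows as above. The second is trivial if $q_1=0$. Otherwise $\bar\tau-1\ge(\tau_1-1)/n>0$, and
\[
\frac{\bar\tau+1}{\bar\tau-1}\le1+\frac{2n}{\tau_1-1}\le\Big(1+\frac1{\tau_1-1}\Big)^{2n}=q_1^{-2n}.
\]
In the commuting case, one congruence diagonalizes $A$, $B$ and $M$. Apply the result for $n=1$ to a coordinate that belongs to $q_1$, and note that $(\tau_1-1)/(\tau_1+1)=q_1/(2-q_1)$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item By continuity of the roots, $(\bar\tau-1)/(\bar\tau+1)$ is also the infimum of $\rho$ over $M\succ A$ and $\beta\in[0,1)$. The exponent $2n$ is sharp: take $q_2=\dots=q_n=0$ and let $q_1\to1$.
\item If the contractive factor satisfies $\delta\le q_1$, no metric $M\succeq A$ gives the contract method a better local rate than DCA.
\item The optimal metric has growth $1$. By Theorem \ref{thm:speed}(ii), its advantage can take $\Omega(\tau_1)$ iterations to appear.
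\item For $q_1<\beta<1$, the substitution $s=(z-\beta)/(1-z)$ turns $P$, up to a scalar factor, into a quadratic polynomial with fixed mass $P(1)$, fixed stiffness $P(\beta)$ and free damping. This is the setting of the optimal damping problem of Freitas and Lancaster \cite{FL}, where the same geometric mean appears. What is specific to SPDCAe is this reduction, and the fact that the optimal matrix passes the line search.
\end{enumerate}
\end{remark}

Although extrapolation cannot take SPDCAe far beyond DCA, it does recover much of what a poor metric loses. Let $M\succeq A$ and $\kappa=\lambda_{\max}((A-B)^{-1}M)$, so that $1/(1-\rho(M,0))=\kappa$.

\begin{proposition}\label{prop:recover}
If $\kappa\ge2$ and $\beta=1-\sqrt{2/\kappa}$, then $\rho(M,\beta)\le1-1/(\tau_1+\sqrt{2\kappa})$.
\end{proposition}

\begin{proof}
Assume $A-B=I$, and let $P(z)v=0$ with $v^*v=1$. Put $m=v^*Mv\le\kappa$ and $a=v^*Av\le\tau_1$. The real quadratic $p=v^*P(\cdot)v$ has roots $z,z'$ with $z+z'\ge0$ and $zz'=\beta(m-a)/m\in[0,\beta]$. If they are not real, then $|z|\le\sqrt\beta\le1-1/\sqrt{2\kappa}$. If they are real, they lie in $[0,1)$, because $p(1)=1$ and $p'(1)>0$. In that case
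\[
\frac1{1-z}\le\frac1{1-z}+\frac1{1-z'}-1=p'(1)-1=(1-\beta)(m-a)+a\le\sqrt{2\kappa}+\tau_1 .\qedhere
\]
\end{proof}

\subsection{Unrestricted metrics}

We now drop all conditions on the metrics except the line search.

\begin{theorem}\label{thm:free}
Consider \eqref{Q}.
\begin{enumerate}
\item[(i)] Let a run with all $\beta_j\in[0,1]$ start from a slow direction. If $\|x^k\|_A\le\frac12\|x^0\|_A$, then
\[
k\ge\frac{\tau_n}2\log\Big(1+\frac{\tau_1}{2\tau_n}\Big).
\]
\item[(ii)] For every $x^0$ and $\varepsilon>0$, some run with all $\beta_j\in[0,1)$ and $M_j\succeq A$ reaches $\|x^k\|_A\le\varepsilon$ at an index $k\le\tau_n\big(41+9\log(\tau_1/\tau_n)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
This time we normalize $A=I$. Then $K=I-B$ has the eigenvalues $1/\tau_i$, and $d^k=-Kx^{k-1}$ is the step that DCA would take from $x^{k-1}$. With $W_k=M_k^{-1}$, the first relation in \eqref{quad} becomes
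\begin{equation}\label{mix}
\Delta^k=\beta_k\Delta^{k-1}+W_k(d^k-\beta_k\Delta^{k-1}).
\end{equation}

(i) Put $e=d^k-\beta_k\Delta^{k-1}$ and $r=W_ke=x^k-y^k$. The test says $\|r\|^2\le\langle r,e\rangle$, which implies $\|e-r\|\le\|e\|$. Therefore
\begin{equation}\label{contr}
\|d^k-\Delta^k\|\le\|d^k-\beta_k\Delta^{k-1}\|\le\beta_k\|d^k-\Delta^{k-1}\|+(1-\beta_k)\|d^k\| .
\end{equation}
Let $\sigma_k=\|d^1\|+\tau_n^{-1}\sum_{j<k}\|\Delta^j\|$. Since $\|d^k-d^{k-1}\|\le\sigma_k-\sigma_{k-1}$, we have $\|d^k\|\le\sigma_k$. By \eqref{contr} and induction, also $\|d^k-\Delta^k\|\le\sigma_k$. Hence $\|\Delta^k\|\le2\sigma_k$ and $\sigma_{k+1}\le(1+2/\tau_n)\sigma_k$. It follows that
\[
\|x^k-x^0\|\le\tau_n(\sigma_{k+1}-\sigma_1)\le\tau_n\big(\exp(2k/\tau_n)-1\big)\|d^1\| .
\]
Now use $\|d^1\|=\|x^0\|/\tau_1$ and $\|x^k-x^0\|\ge\frac12\|x^0\|$.

(ii) The solution of \eqref{mix} depends continuously on the parameters, and $0\prec W_j\preceq I$ means $M_j\succeq A$. So it suffices to reach $0$ exactly with $0\preceq W_j\preceq I$ and $\beta_j\in[0,1]$. We may assume $x^0\ne0$.

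Let $x$ be the current point and $d=-Kx$. Given a unit vector $u$ and $\theta\in[0,1]$, a \emph{phase} of length $m$ consists of one step with $(\beta,W)=(0,\theta uu^T)$, followed by $m-1$ steps with $(\beta,W)=(1,0)$. It ends at
\[
x'=x+m\theta\langle d,u\rangle u .
\]
Let $v$ be a unit vector with $Kv=v/\tau_n$ and $\langle d,v\rangle\ge0$. Let $u$ bisect the angle between $d$ and $v$, so that $\langle d,u\rangle\langle u,v\rangle\ge\|d\|/2$. Take $\theta=1$ and $m=\lceil8\tau_n\rceil\le9\tau_n$. Then
\[
\|Kx'\|\ge\langle Kx',v\rangle\ge\Big(\frac m{2\tau_n}-1\Big)\|d\|\ge3\|Kx\|,\qquad\|x'-x\|\le m\|Kx\| .
\]
Perform $\lceil\log_3(\tau_1/\tau_n)\rceil$ such phases and call the result $x$. As $\|Kx^0\|\ge\|x^0\|/\tau_1$, we have $\|x^0\|\le\tau_n\|Kx\|$. Summing a geometric series gives
\[
\|x\|\le\|x^0\|+\tfrac m2\|Kx\|\le\tfrac{11}2\tau_n\|Kx\| .
\]
Since $K\succeq\tau_nK^2$, the quotient $\lambda=\langle x,Kx\rangle/\|x\|^2$ is at least $1/(31\tau_n)$. A last phase with $u=x/\|x\|$, $m=\lceil1/\lambda\rceil\le32\tau_n$ and $\theta=1/(m\lambda)$ ends at $0$. The total length is at most $9\tau_n(1+\log(\tau_1/\tau_n))+32\tau_n$.
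\end{proof}

The metrics in (ii) are built from the solution, and serve only to show that (i) has the right order. Part (i) applies to every rule for choosing them. In particular, if DCA is slow in all directions, as it is after a large multiple of $\|\cdot\|^2$ has been added to both $f$ and $h$, then no such rule shortens the halving time by more than a constant factor.

\section{Examples}\label{sec:5}

\subsection{An optimal metric in dimension two}

Let $A=\operatorname{diag}(101,1)$ and $B=\operatorname{diag}(100,0)$. DCA has the rate $100/101$, and by Theorem \ref{thm:rate}(iii) no diagonal metric $M\succeq A$ does better than $50/51$. For $\beta=1$, equation \eqref{ricc} is solved by
\[
R=\begin{pmatrix}51&25\\-25&1\end{pmatrix},\qquad\text{which gives}\qquad M=R^TR=\begin{pmatrix}3226&1250\\1250&626\end{pmatrix}.
\]
Here $\det P(z)=(26z-25)^4$, so the rate is $25/26$. Although the program is separable, the optimal metric couples the variables, and it is far from the Hessians of both $f$ and $F$.

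\subsection{Denoising}

Let $f=\frac12\|\cdot-b\|^2$, as in the denoising model mentioned in \cite{YN}, and suppose that Lemma \ref{lem:lin} applies with $A=I\succ B$. For instance, $g$ may be the anisotropic total variation. The metric $M=I$ gives DCA. Can one restore the momentum by overestimating the Lipschitz constant, that is, by taking $M=LI$ with $L>1$?

By Theorem \ref{thm:rate}(iii), the local rate is at least $\rho=q_1/(2-q_1)$. For $\beta=1$ and $L=1/(1-\rho^2)$, the $i$th mode has the polynomial
\[
z^2-(2\rho^2+q_i/L)z+\rho^2,\qquad 0\le2\rho^2+q_i/L\le2\rho^2+q_1/L=2\rho .
\]
All its roots have modulus $\rho$. So the best local rate with a scalar metric is exactly $q_1/(2-q_1)$, and the gain over DCA is at most a factor $2$.

\subsection{A polyhedral concave part}

Proposition \ref{prop:recover} has no global counterpart. We give a program that DCA solves in one step, while pDCAe needs $\Omega(\kappa)$ steps, and not $\mathcal O(\sqrt\kappa)$, for all choices of $\beta_k\in[0,1]$.

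Let $m\ge1$, $\kappa=16m$ and $\mu=1/\kappa$. On $\R^m\times\R$, put $A=\operatorname{diag}(\mu I,1)$ and
\[
z_j=(r_je_j,\,2\mu j),\qquad r_j=\sqrt{1-8\mu j},\qquad j=1,\dots,m,
\]
where $e_j$ is the $j$th unit vector. Take $f=\frac12\|\cdot\|_A^2$, $g=0$, $Y=\R^{m+1}$ and $h=\max_j\{\langle Az_j,\cdot\rangle-\frac12\|z_j\|_A^2\}$. Then $F(x)=\frac12\min_j\|x-z_j\|_A^2$. Let $x^0=0$ and $M_k=I$.

We claim that for $1\le k\le m$, the point $z_k$ is the unique $z_j$ nearest to $x^{k-1}$. Assume this for all $l<k$, so that $x^l=y^l-A(y^l-z_l)$ for these $l$. Then $x^{k-1}=(u,2\mu(k-1))$ with $u_j=0$ for $j\ge k$. For $j<k$, the $j$th coordinate satisfies $x_j^j=\Delta_j^j=\mu r_j$ and
\[
(1-\mu)(\Delta_j^l-\beta_l\Delta_j^{l-1})+\mu x_j^l=0,\qquad j<l<k .
\]
Multiplying by $2\Delta_j^l$ shows that $(1-\mu)(\Delta_j^l)^2+\mu(x_j^l)^2$ does not increase with $l$, so it stays below $\mu^2$. Hence $|\Delta_j^l|<2\mu$ and $|u_j|<2\mu(k-j)$. For every $j\ne k$ we conclude that
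\[
\|x^{k-1}-z_j\|_A^2-\|x^{k-1}-z_k\|_A^2=4\mu^2(k-j)^2-2\mu r_ju_j>0,
\]
which proves the claim.

Consequently $F(x^{k-1})>\mu r_k^2/2\ge\mu/4\ge F(x^0)/2$ for $k\le m$. So pDCAe needs at least $\kappa/16$ steps to halve the optimality gap, whereas DCA reaches the global minimizer $z_1$ at once.

\section{Conclusion}\label{sec:6}

We have determined how far SPDCAe can outrun the DCA that it approximates. Because $h$ is linearized at the current iterate, its curvature produces a friction that the parameters cannot remove. The remaining gain is governed by the largest relaxation time of DCA for metrics of bounded growth, by the mean for the local rate, and by the smallest for unrestricted metrics.

The optimal metrics use second-order information or the solution itself, so they mark the limits of the method and are not practical proposals. The exact local rate also presupposes convergent parameters. For restarts and non-monotone step-sizes we have only the finite-time bounds. It would be interesting to find the exact local rate of these rules, and the optimum over diagonal metrics for a given nonseparable program.

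\end{document}
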